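\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\sign}{sign}
\newcommand{\wu}{\omega^{\mathrm{u}}}
\newcommand{\boff}{\beta^{\mathrm{off}}}
\newcommand{\tbeta}{\tilde{\beta}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\eemph}[1]{\textbf{\textit{#1}}}

\begin{document}

\title{A Short Proof of the Frame Rotation Theorem\\
  for bittide via Relative Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The nodes of a bittide network stay logically synchronized by
  steering their clocks according to the occupancies of their receive
  buffers. Lall and Spalink showed that a sequence of frequency pulses,
  ordered along a directed spanning tree, centers every buffer. Their
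  theorem is for the zero-latency fluid model, and assumes feasible
  buffer targets, a common frequency when the pulses begin, and enough
  time for each pulse. We give a short proof of this theorem. When clock
  phases are measured from the root of the tree, each pulse sets one
  coordinate to zero and changes no other, so no matrix analysis is
  needed. The argument also gives the exact time that each pulse
  requires.
\end{abstract}

\section{Introduction}

Machines in a distributed system run on separate oscillators, and no
two oscillators have quite the same rate. The bittide
system~\cite{spalink,ls} lets such machines compute in lockstep without
reference to wall-clock time. Every link ends in a queue, called an
elastic buffer, which gains a frame at each tick of the sender and
loses one at each tick of the receiver. A node can therefore tell from
its own buffers whether it is running fast or slow, and correct its
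frequency.

Agreement on frequency stops the buffers from drifting, but may leave
them nearly full or nearly empty. Lall and Spalink~\cite{rotation}
introduced \emph{frame rotation} to return them to their targets. The
nodes take turns, working outward along a spanning tree, and each one
changes its frequency until the buffer on its incoming tree edge is
centered. Their main result~\cite[Theorem~2]{rotation} is that this
centers all buffers, on and off the tree. It holds in a fluid model
without latency, provided that the targets are feasible, the
frequencies have converged beforehand, and each turn is long enough.

The proof in~\cite{rotation}, which is the only earlier one we know of,
tracks the vector of buffer occupancies. A pulse disturbs every buffer
on a link into or out of the active node, and the work lies in
accounting for these disturbances. It takes five lemmas and a
factorization theorem for the incidence matrix.

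In this paper we prove the same theorem by tracking the phase of each
clock relative to the root. A pulse changes just one of these phases,
so there are no disturbances to account for. Each node moves to the
phase of its parent, which is already that of the root, and when all
phases agree every buffer is centered. The proof consists of one scalar
differential equation and one induction.

\section{Notation and preliminaries}

The network is a directed graph on $n\geq 2$ nodes, without self loops.
We fix an \eemph{outward spanning tree} $\mathcal{T}$ with root $r$.
Thus every node is reachable from $r$ within $\mathcal{T}$, no tree edge
enters $r$, and each other node has exactly one incoming tree edge,
whose source is its \eemph{parent}. In~\cite{rotation} the graph is
strongly connected, so such a tree exists for every choice of root.

List the tree edges as $g_1,\dots,g_{n-1}$, and write
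$g_j = (p_j \to v_j)$. Each node other than $r$ appears exactly once
among $v_1,\dots,v_{n-1}$. The list is \eemph{consistent} if $l<j$
whenever $v_l$ is a proper ancestor of $v_j$. In that case
\begin{equation}
  \label{eqn:order}
  p_j \in \{r, v_1,\dots,v_{j-1}\} \qquad \text{for all } j.
\end{equation}

Solutions of differential equations are absolutely continuous and
satisfy the equation almost everywhere. One may set $\sign(0)=0$, or
follow Filippov and allow $\sign(0)$ to take any value in $[-1,1]$ at
each time. Our arguments never use this value.

\section{Model}

We use the model of~\cite{rotation}, which is a continuous-time,
zero-latency fluid approximation of the frame-level model
in~\cite{bms}. For each node $i$ and each edge $l \to i$,
\begin{equation}
  \label{eqn:model}
  \begin{aligned}
    \dot\theta_i(t) &= \omega_i(t) = \wu_i + c_i(t), \\
    \beta_{l\to i}(t) &= \theta_l(t) - \theta_i(t) + \lambda_{l\to i}.
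  \end{aligned}
\end{equation}
The clock at node $i$ has phase $\theta_i$ and frequency $\omega_i$.
Its uncontrolled frequency $\wu_i$ is an unknown constant, and $c_i$ is
the control input. The buffer on edge $l\to i$ holds $\beta_{l\to i}$
frames, and $\lambda_{l\to i}$ is a constant. Given a vector $\boff$ of
target occupancies, the relative occupancies and the measurement at
node $i$ are
\[
  \tbeta(t) = \beta(t) - \boff,
  \qquad
  y_i(t) = \sum_{l \mid l\to i} \tbeta_{l\to i}(t).
\]
The buffers are \eemph{centered} when $\tbeta=0$. As
in~\cite{rotation}, the targets must be feasible.

\begin{asm}
  \label{asm:feas}
  The targets satisfy $\boff = \beta(t^0)$ for some time $t^0$.
\end{asm}

Define the \eemph{relative phase} of node $i$ to be the amount by which
its clock has gained on that of the root since $t^0$,
\[
  x_i(t) = \bigl(\theta_i(t)-\theta_i(t^0)\bigr)
         - \bigl(\theta_r(t)-\theta_r(t^0)\bigr).
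\]
Since $\tbeta(t) = \beta(t)-\beta(t^0)$, the model~\eqref{eqn:model}
gives
\begin{equation}
  \label{eqn:rel}
  x_r = 0,
  \qquad
  \dot x_i = \omega_i - \omega_r,
  \qquad
  \tbeta_{l\to i} = x_l - x_i
\end{equation}
for every node and every edge of the graph.

\paragraph{The proportional stage.}
Frame rotation is preceded by a period of proportional control, $c=ky$
with $k>0$. On a strongly connected graph this makes the occupancies
converge, and the frequencies $\wu_i+ky_i$ tend to a common
limit~\cite{reframing,rotation}. We recall this only to explain
Assumption~\ref{asm:conv} below. The proofs start from the state at the
end of this stage, and do not depend on how it was reached.

\section{Control of Buffer Occupancy}

Proportional control alone generally leaves the buffers off center,
because a node needs $y_i\neq0$ in order to sustain a nonzero
correction. This offset can be removed asymptotically by integral
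action~\cite{bms,res} or by a one-time reset of the
controller~\cite{reframing}. Frame rotation removes it in finite time.

Its analysis in~\cite{rotation} has three parts. Lemmas~1 and~2 there
express each pulse as a matrix acting on $\tbeta$. Lemmas~3 and~4 use
the sparsity of these matrices to show that tree edges, once centered,
remain so. Theorem~1 and Lemma~5 then pass from the tree to the other
edges, using a unimodular block of the incidence matrix. We use none of
these results. We do keep the normalization at $t^0$, and the
observation that a pulse obeys a scalar on-off equation, whose solution
we derive below.

The idea that replaces them is familiar in other settings. The TPSN
protocol of Ganeriwal, Kumar and Srivastava~\cite{tpsn} synchronizes a
sensor network by matching clocks pairwise, outward from a root. Wang
and Xiao~\cite{wangxiao} prove finite-time consensus by an induction
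from leaders to followers. Our contribution is to observe that, in the
coordinates~\eqref{eqn:rel}, frame rotation is a scheme of this kind.

\subsection{Example: directed triangle}

Take the cycle $1\to2\to3\to1$, with root $1$ and tree edges $1\to2$ and
$2\to3$. Suppose the three frequencies agree and $x=(0,4,6)$. Node~2
slows down until its buffer is centered, and then node~3 does likewise.
\[
  \begin{array}{l|ccc|ccc}
    & x_1 & x_2 & x_3
    & \tbeta_{1\to2} & \tbeta_{2\to3} & \tbeta_{3\to1} \\
    \hline
    \text{initially}    & 0 & 4 & 6 & -4 & -2 & 6 \\
    \text{after node 2} & 0 & 0 & 6 &  0 & -6 & 6 \\
    \text{after node 3} & 0 & 0 & 0 &  0 &  0 & 0
  \end{array}
\]
On the right, the first pulse improves one buffer and worsens another,
and the second also centers a buffer that no node is controlling. On
the left, the entries are simply erased one at a time.

\section{Analysis of the controller}

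The following is the controller of~\cite[Definition~1]{rotation}.

\begin{defn}
  \label{defn:ctrl}
  Fix a consistent list $g_1,\dots,g_{n-1}$ of the tree edges, gains
  $k,k_2>0$, and times $0<t_1<\dots<t_n$. The frame rotation controller
  is
  \[
    c_i(t) =
    \begin{cases}
      k y_i(t) & \text{if } t<t_1, \\
      k y_i(t_1) + k_2 \sign\bigl(\tbeta_{g_j}(t)\bigr)
        & \text{if } i=v_j \text{ and } t_j\leq t<t_{j+1}, \\
      k y_i(t_1) & \text{otherwise.}
    \end{cases}
  \]
\end{defn}

We call $[t_j,t_{j+1})$ the \eemph{turn} of node $v_j$. The root has no
turn. From $t_1$ onward, node $i$ runs at its \eemph{held frequency}
$\wu_i+ky_i(t_1)$ except during its turn.

\begin{asm}
  \label{asm:conv}
  All nodes have the same held frequency.
\end{asm}

The hypothesis made in~\cite[Assumption~2]{rotation} is that at $t_1$
the occupancies and frequencies equal their limits under proportional
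control. Each $\wu_i+ky_i(t_1)$ is then the common limiting frequency,
so that hypothesis implies Assumption~\ref{asm:conv}.

We need one elementary fact.

\begin{lem}
  \label{lem:scalar}
  If $\dot u = -k_2\sign(u)$ on $[a,b]$, then
  $\abs{u(b)} = \max\bigl\{\abs{u(a)} - k_2(b-a),\,0\bigr\}$.
\end{lem}

\begin{proof}
  On any interval where $u$ does not vanish, $\abs{u}$ decreases at rate
  $k_2$. It remains to check that $u$ cannot leave zero. If
  $u(t)\neq0$ and $s$ were the last zero before $t$, then
  $\abs{u(t)} = -k_2(t-s)<0$, which is impossible.
\end{proof}

The main result follows. It is Theorem~2 of~\cite{rotation}, with the
requirement that the turns be sufficiently long made explicit.

\begin{thm}
  \label{thm:main}
  Apply the frame rotation controller to the model~\eqref{eqn:model},
  under Assumptions~\ref{asm:feas} and~\ref{asm:conv}. If
  \begin{equation}
    \label{eqn:time}
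    t_{j+1}-t_j \geq \abs{x_{v_j}(t_1)}/k_2
    \qquad \text{for } j=1,\dots,n-1,
  \end{equation}
  then $\tbeta(t_n)=0$.
\end{thm}

\begin{proof}
  From $t_1$ onward, every node runs at the frequency of the root except
  during its own turn. So by~\eqref{eqn:rel}, $x_{v_j}$ is constant on
  $[t_1,t_j]$ and on $[t_{j+1},t_n]$, and in between
  \[
    \dot x_{v_j} = k_2\sign(x_{p_j}-x_{v_j}).
  \]
  We show by induction on $j$ that $x_{v_j}=0$ on $[t_{j+1},t_n]$.
  By~\eqref{eqn:order}, the parent $p_j$ either is the root or has had
  an earlier turn, so $x_{p_j}=0$ on $[t_j,t_n]$. Hence
  $\dot x_{v_j} = -k_2\sign(x_{v_j})$ on $[t_j,t_{j+1}]$, starting from
  the value $x_{v_j}(t_1)$. Lemma~\ref{lem:scalar} and~\eqref{eqn:time}
  give $x_{v_j}(t_{j+1})=0$, which completes the induction. Thus
  $x(t_n)=0$, and so $\tbeta_{l\to i}(t_n) = x_l(t_n)-x_i(t_n) = 0$ for
  every edge $l\to i$.
\end{proof}

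\paragraph{Length of the turns.}
Condition~\eqref{eqn:time} costs no generality, because it is also
necessary. Suppose it first fails at index $j$. The induction still
gives $x_{p_j}=0$ on $[t_j,t_n]$, and so Lemma~\ref{lem:scalar} gives
$x_{v_j}(t_n) = x_{v_j}(t_{j+1}) \neq 0$. By~\eqref{eqn:rel}, $-x_{v_j}$
is the sum of $\tbeta$ along the tree path from $r$ to $v_j$, so some
buffer on this path is not centered at $t_n$. Under the two
assumptions, Theorem~\ref{thm:main} therefore covers every schedule for
which its conclusion is true. The same path sums, taken at $t_1$, give
the required turn lengths before any pulse is applied.

\subsection{Incomplete convergence}

Proportional control converges only asymptotically, so
Assumption~\ref{asm:conv} is an idealization. Although this is not
needed for Theorem~\ref{thm:main}, we note that the same induction
bounds the error when the assumption fails. Here we use the Filippov
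convention, since a node may need a fractional pulse to keep pace with
its parent.

\begin{prop}
  \label{prop:robust}
  Apply the frame rotation controller to the model~\eqref{eqn:model},
  under Assumption~\ref{asm:feas}. Suppose any two held frequencies
  differ by at most $\epsilon$, where $0\leq\epsilon<k_2$, and
  \[
    (k_2-\epsilon)(t_{j+1}-t_j) \geq
    \abs{x_{v_j}(t_1)} + \epsilon(t_j-t_1)
    \qquad \text{for } j=1,\dots,n-1.
  \]
  Then $\abs{\tbeta_e(t_n)} \leq \epsilon(t_n-t_1)$ for every edge $e$.
\end{prop}

\begin{proof}
  Let $\delta_i$ be the held frequency of node $i$ minus that of the
  root, so that $\dot x_i=\delta_i$ after $t_1$ except during the turn
  of $i$. Let $J$ be a closed interval of length $\epsilon$ containing
  every $\delta_i$, including $\delta_r=0$. We claim that
  \begin{equation}
    \label{eqn:cone}
    x_i(t) \in (t-t_1)J
  \end{equation}
  on $[t_1,t_n]$ for $i=r$, which is clear, and on $[t_{j+1},t_n]$ for
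  $i=v_j$.

  By induction and~\eqref{eqn:order}, node $p_j$
  satisfies~\eqref{eqn:cone} on $[t_j,t_n]$. Put $u=x_{p_j}-x_{v_j}$.
  Since $x_{v_j}(t_j) = x_{v_j}(t_1)+(t_j-t_1)\delta_{v_j}$, we have
  \[
    \abs{u(t_j)} \leq \abs{x_{v_j}(t_1)} + \epsilon(t_j-t_1)
    \leq (k_2-\epsilon)(t_{j+1}-t_j).
  \]
  During the turn of $v_j$ we have
  $\dot u = \delta_{p_j}-\delta_{v_j}-k_2\sign(u)$, so $\abs{u}$
  decreases at rate at least $k_2-\epsilon$ wherever $u\neq0$. As in
  Lemma~\ref{lem:scalar}, $u$ cannot leave zero during the turn, and
  hence $u(t_{j+1})=0$. So $v_j$ satisfies~\eqref{eqn:cone} at
  $t_{j+1}$, and continues to do so because $\dot x_{v_j}\in J$
  afterward. This proves the claim. All $x_i(t_n)$ therefore lie in one
  interval of length $\epsilon(t_n-t_1)$, and~\eqref{eqn:rel} gives the
  bound.
\end{proof}

\section{Conclusions}

In the zero-latency fluid model, with feasible targets and a common
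held frequency, frame rotation passes the phase of the root down a
spanning tree one node at a time. Every relative occupancy is a
difference of two relative phases, so once all nodes have had a long
enough turn, all buffers are centered. This proves the theorem of Lall
and Spalink without treating tree edges and other edges separately, and
identifies exactly which schedules succeed. We have not considered
latency, sampling or quantization, and it would be useful to know how
much of the argument carries over to the frame-level model.

\end{document}
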